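# Two moments give the best polynomial-time guarantee for two-stage distributionally robust optimization with marginal constraints and block recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage distributionally robust optimization (DRO) over all couplings of given one-dimensional marginals with finite variance. The first-stage decision ranges over a polytope. The second stage is a sum of linear programs, called blocks, whose right-hand sides are arbitrary affine functions of the decision and the uncertainty. We compare this problem with a semidefinite relaxation that keeps only the mean and variance of each marginal.

Our main theorem turns any instance into a family of instances with the same first stage, block types and marginal laws. On this family it is NP-hard to tell whether the objective function is uniformly close to the original objective or to its relaxation. Suppose now that P ≠ NP, that costs are nonnegative, and that each block is given by its dual vertices. Then, for every library of blocks and every family of marginals, the relaxation attains the best ratio of lower to upper bound that can be guaranteed in polynomial time. We characterize when this ratio is positive. For simple recourse we determine it within a factor 3.18, and exactly when the marginals share one normal variance mixture law.

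The exact hardness statements use the 2026 preprint proving the Unique Games Conjecture. The published 2-to-2 games theorem suffices for the characterization, and for optimality of the ratio within a factor 4.

*Key words:* distributionally robust optimization; marginal constraints; semidefinite relaxation; hardness of approximation; Grothendieck's inequality.

## 1. Introduction

A decision maker often knows the distribution of each uncertain quantity but not the dependence among them. If a recourse action follows the observation of these quantities, this leads to the problem

$$
\phi_{\rm DRO}:=\min_{a\in S_1}\phi(a),\qquad 
\phi(a):=\langle c_1,a\rangle+\sup_{\mu\in\Gamma(\mu_1,\dots,\mu_N)}\int Q(a,x)\,\mu(dx). \tag{DRO}
$$

Here $\Gamma(\mu_1,\dots,\mu_N)$ is the set of couplings of the marginals, and $Q(a,x)$ is the value of a second-stage linear program.

Neufeld and Xiang (2022) gave an algorithm for (DRO) that allows non-discrete marginals. It returns a decision together with lower and upper bounds on $\phi_{\rm DRO}$. It replaces each marginal by finitely many moment conditions, and the gap between the bounds closes as conditions are added. The method requires global optimization and has no polynomial bound on its running time.

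This raises two questions. How small a gap can be guaranteed in polynomial time? How much information about the marginals does an algorithm need to achieve it?

For second stages assembled from a library of blocks, we show that the second question has the same answer for all marginals: **the mean and the variance suffice.** The best guarantee is exactly that of one semidefinite program.

### Related studies

Chen et al. (2022) study the complexity of DRO with marginals and identify tractable classes. Altschuler and Boix-Adserà (2021) prove hardness for several discrete multi-marginal transport problems. These works do not determine approximation thresholds for prescribed marginal laws.

Mean–variance bounds go back to Scarf (1958). The semidefinite formulation below is of a standard kind; see Bertsimas et al. (2010), Delage and Ye (2010), and Hanasusanto et al. (2015). Our contribution is its optimality for a problem in which the full marginals are known.

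Raghavendra (2008) showed that Unique Games hardness makes a basic semidefinite program optimal for constraint satisfaction problems of bounded arity. The closest result to ours is that of Raghavendra and Steurer (2009) on the Grothendieck problem. It corresponds to Theorem 3.3 with fair $\pm1$ marginals, absolute-value blocks, no offsets and no first stage. Briët, Regev and Saket (2017) obtain sharp NP-hardness for related operator norms. Bhattiprolu, Lee and Naor (2021) relate the approximability of quadratic and bilinear maximization to type and cotype.

We borrow from Raghavendra's work the idea of turning a relaxation gap into hardness by evaluating one polynomial on different inputs with matching second moments. We also use the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010) and the decoding argument of Khot et al. (2007).

The new difficulty is that (DRO) prescribes the law of every variable across scenarios. In one direction of the reduction we meet these constraints by repeating coordinates and applying the reassembly of Neufeld and Xiang. In the other direction we recover them through the convex order.

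### Contributions and organization

1. Every gap between (DRO) and its two-moment relaxation becomes an NP-hardness gap, simultaneously for all first-stage decisions (Theorem 3.3).
2. For nonnegative costs and explicitly listed blocks, the relaxation therefore has the optimal polynomial-time guarantee unless P = NP (Theorem 3.4). Good decisions are hard to find even when no bounds are requested (Corollary 3.5).
3. In the same setting, a constant ratio is possible exactly when three explicit conditions hold (Theorem 4.1). For simple recourse, the best ratio is that of a single newsvendor, up to a factor 3.18 (Theorem 4.2).

Section 3.2 states the form of Unique Games hardness that these results use. Section 2 gives the model, and Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2. Model

### 2.1. Settings

We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm. The Wasserstein distance of order $p$ is $\mathcal W_p$, and the convex order is $\le_{\rm cx}$. For a polytope $S$, let $h_S(y)=\max_{\lambda\in S}\langle\lambda,y\rangle$. A law on $\mathbb R$ is *standardized* if it has mean 0 and variance 1.

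**Assumption 2.1.** An instance of (DRO) has the following data.

- (A1) A nonempty rational polytope $S_1$ and a rational vector $c_1$.
- (A2) Standardized laws $\mu_1,\dots,\mu_N$.
- (A3) Nonempty rational polytopes $S_1^*,\dots,S_J^*$ and rational $V_j,W_j,b_j$, with

$$
Q(a,x)=\sum_{j=1}^J Q_j(a,x),\qquad Q_j(a,x)=h_{S_j^*}(V_ja+W_jx+b_j).
$$

Thus $S_j^*$ is the dual feasible set of block $j$. Means and standard deviations are absorbed into $b_j$ and $W_j$. For $J=1$ this is the dual form of the model of Neufeld and Xiang, except that we require $S_1$ to be bounded and allow unbounded marginals.

A *library* $\mathcal S$ is a family of rational polytopes that contain the origin, not all equal to $\{0\}$. Let $\mathcal M$ be a nonempty family of standardized laws. Both families may be infinite.

The class $\mathfrak I(\mathcal S,\mathcal M)$ consists of the instances with all $S_j^*\in\mathcal S$, all $\mu_i\in\mathcal M$, and $\langle c_1,a\rangle\ge0$ on $S_1$. All costs in this class are nonnegative. Each $S_j^*$ is given by its list of vertices. The encoding of the marginals is immaterial: our algorithm does not read them, and each reduction uses only finitely many laws.

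**Definition 2.2 (Certified ratio).** An algorithm *certifies the ratio* $\beta$ if, given an instance and a rational $\epsilon>0$, it returns $\hat a\in S_1$ and numbers $\phi^{\rm LB},\phi^{\rm UB}$ with

$$
\phi^{\rm LB}\le\phi_{\rm DRO}\le\phi(\hat a)\le\phi^{\rm UB},\qquad 
\phi^{\rm LB}\ge\beta\,\phi^{\rm UB}-\epsilon .
$$

### 2.2. Examples

**Example 2.3 (Simple recourse).** The block $[\tau-1,\tau]$, with $\tau\in[0,1]$, has cost

$$
\ell_\tau(y)=\tau y^++(1-\tau)(-y)^+=(\tau-\tfrac12)y+\tfrac12|y|.
$$

This is the newsvendor loss with critical fractile $\tau$. By Scarf's bound, the maximum of $\mathbb E\,\ell_\tau(m+sX)$ over standardized $X$ is

$$
{\rm Sc}_\tau(m,s)=(\tau-\tfrac12)m+\tfrac12\sqrt{m^2+s^2}.
$$

**Example 2.4 (Many sites with common risk factors).** Each block may be the scheduling, assembly or transportation problem of one site. The matrices $W_j$ then give the exposures of the sites to common risk factors $x_1,\dots,x_N$.

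## 3. Approximation by two moments

### 3.1. Relaxation and reassembly

We let each block face its own distribution and require only that these distributions share a correlation matrix:

$$
\psi(a):=\langle c_1,a\rangle+\sup\Big\{\sum_{j=1}^J\mathbb E\,Q_j(a,\xi^j):\ 
\mathbb E\xi^j=0,\ {\rm Cov}(\xi^j)=C\ \ \forall j,\ \ C_{ii}=1\ \ \forall i\Big\}. \tag{1}
$$

The supremum is also over $C$. Put $\psi_{\rm DRO}=\min_{S_1}\psi$. The marginals do not appear in (1).

**Lemma 3.1 (Relaxation).** Let $\lambda_{j1},\dots,\lambda_{jn_j}$ be the vertices of $S_j^*$.

(i) The supremum in (1) is attained by finitely supported vectors. It equals the value of

$$
\begin{aligned}
\text{maximize}\quad&\sum_{j,k}\big\langle\lambda_{jk},\,p_{jk}(V_ja+b_j)+W_jy_{jk}\big\rangle\\
\text{subject to}\quad&M_{jk}=\begin{pmatrix}p_{jk}&y_{jk}^{\mathsf T}\\y_{jk}&Z_{jk}\end{pmatrix}\succeq0,\quad 
\sum_kM_{jk}=\begin{pmatrix}1&0\\0&C\end{pmatrix}\ \forall j,\quad C_{ii}=1\ \forall i.
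\end{aligned}\tag{SDP}
$$

(ii) Replacing $C_{ii}=1$ by $C_{ii}\le1$ does not change (1). Moreover, $\phi\le\psi$.

(iii) In time polynomial in the input size and $\log(1/\epsilon)$, one can find $\hat a\in S_1$ and $U$ with $\psi(\hat a)\le U\le\psi_{\rm DRO}+\epsilon$.

We also need two ways of changing marginals. The first is the reassembly of Neufeld and Xiang.

**Lemma 3.2 (Reassembly).** Let $Y$ be a random vector, and let $\nu_k$ be a law on $\mathbb R$ for each of its coordinates. Assume finite second moments. On an extended probability space the following hold.

(i) There is $Y'$ with $Y'_k\sim\nu_k$ and $\|Y'_k-Y_k\|_p=\mathcal W_p({\rm law}(Y_k),\nu_k)$ for all $k$ and $p=1,2$.

(ii) If ${\rm law}(Y_k)\le_{\rm cx}\nu_k$ for all $k$, there is $Y'$ with $Y'_k\sim\nu_k$ and $\mathbb E[Y'\mid Y]=Y$.

*Proofs of Lemmas 3.1 and 3.2.* See Appendix A.

### 3.2. From relaxation gaps to hardness

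A *unique game* consists of a bipartite multigraph on $\mathcal U\cup\mathcal V$, a rational probability distribution on its edges, and a permutation $\pi_e$ of $[L]$ for each edge. A labeling ${\rm lab}:\mathcal U\cup\mathcal V\to[L]$ satisfies $e=(u,v)$ if $\pi_e({\rm lab}(v))={\rm lab}(u)$. The *value* of the game is the largest probability of satisfied edges.

> **UG($\vartheta$).** For every $\eta>0$ there are $L$ and a polynomial-time reduction from 3SAT to unique games with $L$ labels. It maps satisfiable formulas to games of value at least $\vartheta-\eta$, and unsatisfiable formulas to games of value at most $\eta$.

UG(1/2) is a published consequence of the 2-to-2 games theorem (Dinur et al. 2018; Khot, Minzer and Safra 2023). UG(1) is the conjecture of Khot (2002), proved in the preprint OpenAI (2026). We keep the parameter so that the dependence on that preprint is visible.

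Let $\psi_\vartheta$ denote (1) with each $W_j$ replaced by $\vartheta W_j$. In particular, $\psi_1=\psi$.

**Theorem 3.3 (Every relaxation gap is a hardness gap).** Let $\vartheta\in\{1/2,1\}$ and assume UG($\vartheta$). Fix an instance satisfying Assumption 2.1 and fix $\epsilon>0$. There is a polynomial-time map from 3SAT formulas to instances of (DRO), with objective functions $\tilde\phi$, such that:

1. the new instance has the same $S_1$ and $c_1$, its blocks use only the polytopes $S_1^*,\dots,S_J^*$, and its marginals are copies of $\mu_1,\dots,\mu_N$;
2. $\phi-\epsilon\le\tilde\phi\le\psi+\epsilon$ on $S_1$;
3. if the formula is satisfiable, then $\tilde\phi\ge\psi_\vartheta-\epsilon$ on $S_1$;
4. if the formula is unsatisfiable, then $\tilde\phi\le\phi+\epsilon$ on $S_1$.

No sign condition on the costs is needed here. We give the construction now and analyze it in Appendix B. Fix a small $\delta\in(0,1/2)$.

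**Step 1: Discretization.** Choose finitely supported standardized laws $\bar\mu_i$ with $\mathcal W_2(\mu_i,\bar\mu_i)\le\delta$. Denote their supports by $\Omega_i\subset[-B,B]$, where $B\ge1$. Choose $T$ so that, for each $i$, the empirical law $\hat\mu$ of $T$ independent samples from $\bar\mu_i$ satisfies $\mathbb E\,\mathcal W_2^2(\hat\mu,\bar\mu_i)\le\delta^2$.

Choose a finite $\delta$-net $A\subset S_1$. For $\alpha\in A$, let $\xi^{\alpha,1},\dots,\xi^{\alpha,J}$ be finitely supported vectors attaining $\psi_\vartheta(\alpha)$. Let $C^\alpha$ be their common correlation matrix.

**Step 2: Augmentation.** Given a unique game, put $\mathcal K=[L]\times A\times[T]$. The new uncertain vector is

$$
\tilde x=\big(f_{v,i}(\omega)\big)_{v\in\mathcal V,\ i\in[N],\ \omega\in\Omega_i^{\mathcal K}},
$$

and the coordinate $f_{v,i}(\omega)$ has prescribed marginal $\mu_i$. We view a realization of $\tilde x$ as a family of functions $f_{v,i}$ on $(\Omega_i^{\mathcal K},\bar\mu_i^{\otimes\mathcal K})$.

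**Step 3: Averaging.** Expectations over $e,u,v$ refer to a random edge $e=(u,v)$. Write $\omega^e_{(l,\alpha,t)}=\omega_{(\pi_e(l),\alpha,t)}$. Let $\omega'$ be obtained from $\omega$ by resampling each coordinate independently with probability $\delta$. Define

$$
F_{u,i}(\omega)=\mathbb E\big[f_{v,i}((\omega')^e)\mid u,\omega\big]. \tag{2}
$$

Its multilinear part is the polynomial

$$
g_{u,i}(z)=\sum_{H\subset\mathcal K}\hat g_{u,i}(H)\prod_{k\in H}z_k,\qquad 
\hat g_{u,i}(H)=\mathbb E_\omega\Big[F_{u,i}(\omega)\prod_{k\in H}\omega_k\Big].
$$

**Step 4: Substitution.** For each $j$, let $\Xi^j=(\Xi^j_k)_{k\in\mathcal K}$ have independent entries in $\mathbb R^N$, with $\Xi^j_{(l,\alpha,t)}$ distributed as $\xi^{\alpha,j}$. Let $g_u(\Xi^j)\in\mathbb R^N$ have components $g_{u,i}((\Xi^j_{k,i})_{k\in\mathcal K})$. The new second-stage cost is

$$
\tilde Q(a,\tilde x)=\mathbb E_u\sum_{j=1}^J\mathbb E_{\Xi^j}\,Q_j\big(a,g_u(\Xi^j)\big). \tag{3}
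$$

These expectations are finite sums, and $g_u(\Xi^j)$ is linear in $\tilde x$. Positive homogeneity absorbs the probabilities into the block data. Hence (3) has the form (A3) once its coefficients are rounded to rationals.

The idea is as follows. A good labeling lets the adversary pass each block its own worst-case vector $\xi^{\alpha,j}$. Without a good labeling, all blocks see nearly the same distribution, and its marginals are nearly dominated by the $\mu_i$ in convex order.

### 3.3. The optimal algorithm

Define

$$
\gamma(\mathcal S,\mathcal M)=\inf\big\{\phi_{\rm DRO}/\psi_{\rm DRO}:\ \text{instances in }\mathfrak I(\mathcal S,\mathcal M)\text{ with }\psi_{\rm DRO}>0\big\}.
$$

**Algorithm 1.** Compute $\hat a$ and $U$ as in Lemma 3.1(iii). Return $\hat a$, $\phi^{\rm UB}=U$ and $\phi^{\rm LB}=\beta(U-\epsilon)$.

**Theorem 3.4 (Optimality of Algorithm 1).** Let $\mathcal S$ be any library, let $\mathcal M$ be any nonempty family of standardized laws, and put $\gamma=\gamma(\mathcal S,\mathcal M)$. On $\mathfrak I(\mathcal S,\mathcal M)$ the following hold.

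(i) Algorithm 1 certifies every rational $\beta\in[0,\gamma]$ in polynomial time.

(ii) Assume P ≠ NP. Under UG(1), no algorithm certifies a ratio $\beta>\gamma$ in time polynomial in the input size for each fixed $\epsilon$. Under UG(1/2) alone, the same holds for $\beta>4\gamma$.

Theorem 3.3 controls the whole objective function, so it also applies to algorithms that return only a decision.

**Corollary 3.5 (Decisions).** Assume UG(1), and fix a standardized law $\mu$. Consider instances with one first-stage variable, $c_1=0$, all marginals equal to $\mu$, and all blocks equal to $[\tau-1,\tau]$ for a rational $\tau\in(0,1)$.

(i) Suppose that $\mu$ has a unique $\tau$-quantile $q$, different from Scarf's order quantity $a^*=(2\tau-1)/(2\sqrt{\tau(1-\tau)})$. For every small $\epsilon>0$, it is NP-hard to tell whether all optimal decisions lie within $\epsilon$ of $q$ or all lie within $\epsilon$ of $a^*$.

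(ii) For every $R\ge1$ there is a $\tau$ for which it is NP-hard to find a decision costing at most $R$ times the optimum.

For uniform marginals and $\tau=0.99$, the two alternatives in (i) are approximately 1.70 and 4.92.

*Proofs of Theorem 3.4 and Corollary 3.5.* See Appendix C.

## 4. Evaluating the optimal ratio

### 4.1. When a constant ratio is possible

Three quantities matter:

- $m_1=\inf_{\mu\in\mathcal M}\int|x|\,\mu(dx)$.
- $s$ is the least constant such that $h_S(y)\le s\,h_S(-y)$ for all $S\in\mathcal S$ and all $y$.
- $\kappa$ is the least constant such that $\mathbb E\,h_S(\xi)\le\kappa\,\mathbb E\,h_S(G_\xi)$ for all $S\in\mathcal S$ and all centered, finitely supported $\xi$. Here $G_\xi$ is centered Gaussian with the covariance of $\xi$.

Both $s$ and $\kappa$ lie in $[1,\infty]$. The constant $s$ measures the asymmetry of the costs. The constant $\kappa$ measures how far a normal model can underestimate the cost of one block. It is a form of the Gaussian cotype 2 constant.

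**Theorem 4.1 (Dichotomy).** We have $\gamma(\mathcal S,\mathcal M)>0$ if and only if $m_1>0$, $s<\infty$ and $\kappa<\infty$. In that case,

$$
\frac1{\gamma(\mathcal S,\mathcal M)}\le1+\frac{4(1+s)\,\kappa\sqrt{\ln(2\kappa)}}{m_1}.
$$

Otherwise no polynomial-time algorithm certifies a positive ratio, unless P = NP. This conclusion needs only UG(1/2).

If $\mathcal M$ contains a law supported in $[-B,B]$, then also $\gamma(\mathcal S,\mathcal M)\le2B/\kappa$.

For example, the one-sided block $y^+$ has $s=\infty$. It rules out a constant ratio for every choice of marginals.

### 4.2. Simple recourse

Let $\mathcal T\subset[0,1]$ be a nonempty set of rationals closed under $\tau\mapsto1-\tau$. This loses no generality, since $\ell_\tau(-y)=\ell_{1-\tau}(y)$. Put $\mathcal S_{\mathcal T}=\{[\tau-1,\tau]:\tau\in\mathcal T\}$ and

$$
r=\inf_{\mu\in\mathcal M,\ \tau\in\mathcal T,\ m\in\mathbb R}\ \frac{\int\ell_\tau(m+x)\,\mu(dx)}{{\rm Sc}_\tau(m,1)}.
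$$

Thus $r$ compares the true cost of a single newsvendor with Scarf's bound. Let $K_G<1.783$ be the real Grothendieck constant.

**Theorem 4.2 (Reduction to one newsvendor).** We have

$$
r/K_G^2\le\gamma(\mathcal S_{\mathcal T},\mathcal M)\le r .
$$

Suppose that $\mathcal M$ consists of one normal variance mixture, that is, the law of $RG$ with $G$ standard normal and $R\ge0$ independent of $G$. Then $\gamma(\mathcal S_{\mathcal T},\mathcal M)=r$.

*Proofs of Theorems 4.1 and 4.2.* See Appendix D.

**Example 4.3 (High service levels).** Let $\mathcal T=\{p,1-p\}$ with $p\downarrow0$, and let $\mathcal M$ consist of one of the laws below. By symmetry it suffices to take $\tau=1-p$. Put $m=-a$.

The quotient defining $r$ is bounded away from zero for $a\le1$. For $a\ge1$ it is comparable to $\min\{1,\ pa^2+a\,\mathbb E(X-a)^+\}$. Minimizing over $a$ gives the following orders.

| Standardized marginal | Order of $\gamma$ |
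|---|---|
| Uniform | $p$ |
| Normal | $p\ln(1/p)$ |
| Student's $t$ with $\nu>2$ degrees of freedom | $p^{1-2/\nu}$ |

## 5. Practical questions

**Question 1.** Can decision rules or higher-order relaxations avoid these limits?

**Answer 1.** Not in polynomial time, given UG(1) and P ≠ NP. Take any polynomial-time method that returns valid upper bounds, and apply Theorem 3.3 to any instance. On some resulting instance, the true value is at most $\phi_{\rm DRO}+\epsilon$ while the method reports at least $\psi_{\rm DRO}-2\epsilon$. Otherwise the method would decide 3SAT.

**Question 2.** Is it then pointless to estimate the marginals?

**Answer 2.** No. They enter the value of $\gamma$, and hence the lower bound of Algorithm 1. On a particular instance, a method that uses them may also do far better than the worst-case guarantee.

**Question 3.** What is not covered?

**Answer 3.** The reduction needs matrices $W_j$ with entries of both signs, so it does not classify models with restricted exposures. If blocks of growing size are given by inequalities, the hardness results remain valid, but (SDP) may be exponentially large. We also do not determine the exact threshold for decisions that come without bounds.

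## Appendix A. Proofs of the results in Section 3.1

*Proof of Lemma 3.1.* (i) Given feasible $\xi^j$, let $E_{jk}$ be the event that $k$ is the first maximizing vertex in $Q_j(a,\xi^j)$. The matrices

$$
M_{jk}=\mathbb E\big[(1,\xi^j)(1,\xi^j)^{\mathsf T}\mathbf 1_{E_{jk}}\big]
$$

are feasible for (SDP) and give the same objective value.

Conversely, take an optimal solution of (SDP), which exists by compactness. If $p_{jk}=0$, then $y_{jk}=0$. Let $\xi^j$ equal $y_{jk}/p_{jk}$ with probability $p_{jk}$. This vector is centered, and its covariance is at most $\sum_kZ_{jk}=C$ by Schur complements. Also $\sum_j\mathbb E\,Q_j(a,\xi^j)$ is at least the value of (SDP).

Add to $\xi^j$ an independent, centered, finitely supported vector with the missing covariance. By Jensen's inequality this does not lower the cost.

(ii) If some $C_{ii}<1$, add independent centered noise with covariance ${\rm diag}(1-C_{ii})$. To obtain $\phi\le\psi$, take all $\xi^j$ equal to one coupling.

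(iii) The feasible set of (SDP) is bounded. Within its affine hull, it contains a ball of inverse polynomial radius around $M_{jk}=I/n_j$. Hence $\psi(a)$ can be evaluated to any number of bits in polynomial time. The function $\psi$ is convex, and its Lipschitz constant has polynomial bit size. The ellipsoid method therefore minimizes it over $S_1$ within the stated time (Grötschel, Lovász and Schrijver 1988, Chapter 4). ∎

*Proof of Lemma 3.2.* For (i), disintegrate the comonotone coupling of ${\rm law}(Y_k)$ and $\nu_k$. For (ii), disintegrate a martingale coupling, which exists by Strassen (1965). Apply the resulting kernels to the coordinates of $Y$, independently given $Y$. ∎

## Appendix B. Proof of Theorem 3.3

### B.1. The invariance principle

Consider polynomials $P=\sum_\sigma c_\sigma\prod_kz_{k,\sigma_k}$ in vectors $z_k=(z_{k,1},z_{k,2},\dots)$, with $z_{k,0}=1$. The degree of a term is $|\sigma|=\#\{k:\sigma_k\ne0\}$. The influence of $k$ is $\sum_{\sigma_k\ne0}c_\sigma^2$.

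The next lemma is a vector form of the invariance principle (Mossel, O'Donnell and Oleszkiewicz 2010; Isaksson and Mossel 2012).

**Lemma B.1.** Let $\mathcal Z$ be a finite family of finitely supported, centered laws with identity covariance. For all $N,D,B,\delta$ there is $\zeta\in(0,1]$ with the following property.

Let the $Z_k$ be finitely many independent vectors with laws in $\mathcal Z$. Let the $G_k$ be independent standard Gaussian vectors of the same dimensions. Let $P$ have at most $N$ components, each with degree at most $D$, sum of squared coefficients at most $B^2$, and all influences at most $\zeta$. Then $\mathcal W_1(P(Z),P(G))\le\delta$.

*Proof.* Approximate a 1-Lipschitz test function within $\delta/4$ by a function whose third derivatives are bounded in terms of $N$ and $\delta$. Replace $Z_k$ by $G_k$, one index at a time.

At step $k$, write $P=P_0+\Delta$, where $P_0$ does not involve the $k$-th vector and $\Delta$ is linear in it. The Taylor terms of order at most two have equal expectations before and after the replacement.

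By hypercontractivity (Mossel, O'Donnell and Oleszkiewicz 2010, Section 3), $\mathbb E|\Delta|^3\le c\,(\mathbb E|\Delta|^2)^{3/2}$, where $c$ depends only on $\mathcal Z,N,D$. The quantities $\mathbb E|\Delta|^2$ are at most $N\zeta$, and their sum over $k$ is at most $NDB^2$. The total Taylor error is thus at most a constant times $\sqrt\zeta$, however many vectors there are. ∎

### B.2. Parameters and notation

In the rest of this appendix, constants in $O(\cdot)$ depend only on the original instance. They do not depend on $\delta$, on $a$, or on the game.

Extend $\chi_{i,0}=1$ and $\chi_{i,1}(t)=t$ to an orthonormal basis $(\chi_{i,n})_n$ of $L^2(\bar\mu_i)$. Every function on $\Omega_i^{\mathcal K}$ has an expansion

$$
f(\omega)=\sum_\sigma\hat f(\sigma)\prod_k\chi_{i,\sigma_k}(\omega_k).
$$

The resampling in (2) multiplies the coefficient of $\sigma$ by $(1-\delta)^{|\sigma|}$. The polynomial $g_{u,i}$ consists of the terms of $F_{u,i}$ with $\sigma\in\{0,1\}^{\mathcal K}$.

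Write $C^\alpha=R^\alpha(R^\alpha)^{\mathsf T}$ with $R^\alpha$ of full column rank. The rows of $R^\alpha$ are unit vectors. We have $\xi^{\alpha,j}=R^\alpha z^{\alpha,j}$ for a centered, finitely supported $z^{\alpha,j}$ with identity covariance. Let $\mathcal Z$ consist of the laws of all $z^{\alpha,j}$ and of the vectors $(\chi_{i,n})_{n\ge1}$ under $\bar\mu_i$.

Choose $D\ge1$ with $(1-\delta)^DB\le\delta$. Take $\zeta$ from Lemma B.1 and set

$$
\eta=\frac{\delta\zeta^2}{4NDB^5}\le\delta .
$$

None of these choices depends on $L$. We apply UG($\vartheta$) with this $\eta$. Then $|\mathcal K|$ is a constant, so (3) has polynomial size. Until Section B.6 we work with its unrounded coefficients.

### B.3. Bounds that hold for every game

Put $\|\tilde x\|^2=\sum_i\mathbb E_v\|f_{v,i}\|_2^2$. For fixed $i$ and $j$, the variables $(\Xi^j_{k,i})_k$ are independent and standardized. Their multilinear monomials are therefore orthonormal, and

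$$
\mathbb E_u\mathbb E\,g_{u,i}(\Xi^j)^2\le\mathbb E_u\|F_{u,i}\|_2^2\le\mathbb E_v\|f_{v,i}\|_2^2. \tag{4}
$$

Each $Q_j(a,\cdot)$ is Lipschitz, uniformly in $a$. By linearity, (4) gives

$$
|\tilde Q(a,\tilde x)-\tilde Q(a,\tilde x')|\le O(1)\,\|\tilde x-\tilde x'\|. \tag{5}
$$

Given a coupling $X$ of $\mu_1,\dots,\mu_N$, take the constant functions $f_{v,i}\equiv X_i$. This is feasible for the new instance and gives $g_u\equiv X$. Hence $\tilde\phi\ge\phi$.

Next take any coupling $\tilde X$ for the new instance. Put $Y^j=g_u(\Xi^j)$, with $\tilde X,u,\Xi^j$ independent. Every coordinate of $\tilde X$ is standardized. Hence $\mathbb EY^j=0$, and (4) gives $\mathbb E(Y^j_i)^2\le1$. Moreover,

$$
\mathbb E\,Y^j_iY^j_{i'}=\mathbb E\sum_{H\subset\mathcal K}\hat g_{u,i}(H)\,\hat g_{u,i'}(H)\prod_{(l,\alpha,t)\in H}C^\alpha_{ii'},
$$

which does not depend on $j$. Lemma 3.1(ii) now gives $\tilde\phi\le\psi$.

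### B.4. Satisfiable formulas

Let ${\rm lab}$ satisfy edges of total probability at least $\vartheta-\eta$. Fix $a\in S_1$ and choose $\alpha\in A$ within distance $\delta$ of $a$. For $t\in[T]$, define a realization $\tilde x(t)$ by

$$
f_{v,i}(\omega)=\omega_{({\rm lab}(v),\alpha,t)}.
$$

*Cost.* Put $p_u(l)=\mathbb P(\pi_e({\rm lab}(v))=l\mid u)$. For this realization,

$$
g_u(\Xi^j)=(1-\delta)\sum_lp_u(l)\,\Xi^j_{(l,\alpha,t)}.
$$

The function $\Theta(p)=\sum_j\mathbb E\,Q_j(a,p\,\xi^{\alpha,j})$ is convex and $O(1)$-Lipschitz. It is minimized at $0$, so it is nondecreasing on $[0,\infty)$.

Condition on $\Xi^j_{({\rm lab}(u),\alpha,t)}$ and apply Jensen's inequality. Since $\mathbb E_u\,p_u({\rm lab}(u))\ge\vartheta-\eta$, we get

$$
\tilde Q(a,\tilde x(t))\ge\mathbb E_u\,\Theta\big((1-\delta)p_u({\rm lab}(u))\big)\ge\Theta\big((1-\delta)(\vartheta-\eta)\big)\ge\Theta(\vartheta)-O(\delta).
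$$

By Lipschitz continuity in $a$ and the choice of $\xi^{\alpha,j}$,

$$
\langle c_1,a\rangle+\Theta(\vartheta)\ge\psi_\vartheta(a)-O(\delta).
$$

*Marginals.* Let $t$ be uniform on $[T]$. For fixed $(v,i,\omega)$, the law of the corresponding coordinate of $\tilde x(t)$ is the empirical law of $(\omega_{({\rm lab}(v),\alpha,t)})_{t\in[T]}$. By Step 1, its squared $\mathcal W_2$ distance to $\mu_i$, averaged over $\omega$, is at most $4\delta^2$.

Lemma 3.2(i) gives a vector $\tilde X$ with exactly the prescribed marginals and $\mathbb E\|\tilde X-\tilde x(t)\|^2\le4N\delta^2$. By (5), $\tilde\phi(a)\ge\psi_\vartheta(a)-O(\delta)$.

### B.5. Unsatisfiable formulas

Now the game has value at most $\eta$. By Lemma 3.2(i) and (5), replacing every prescribed marginal $\mu_i$ by $\bar\mu_i$ changes $\tilde\phi$ by $O(\delta)$. So let $\tilde X$ be a coupling with the marginals $\bar\mu_i$. Almost surely, all $f_{v,i}$ and $F_{u,i}$ are bounded by $B$ in absolute value.

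In parts (a) and (b) we fix one such realization.

**(a) Few vertices have an influential coordinate.** Write

$$
{\rm Inf}_k(f)=\sum_{|\sigma|\le D,\ \sigma_k\ne0}\hat f(\sigma)^2 .
$$

Call $u$ *bad* if ${\rm Inf}_k(F_{u,i})>\zeta$ for some $i$ and $k$.

For $v\in\mathcal V$, let $\mathcal L_v$ be the set of labels $l$ with ${\rm Inf}_{(l,\alpha,t)}(f_{v,i})\ge\zeta/2$ for some $i,\alpha,t$. Since $\sum_k{\rm Inf}_k(f_{v,i})\le DB^2$, this set has at most $2NDB^2/\zeta$ elements.

For each bad $u$, choose witnesses $i$ and $k=(l,\alpha,t)$, and give $u$ the label $l$. Influences are convex and do not increase under resampling. Hence

$$
\zeta<\mathbb E\big[{\rm Inf}_{(\pi_e^{-1}(l),\alpha,t)}(f_{v,i})\mid u\big].
$$

Each influence is at most $B^2$. Therefore $\pi_e^{-1}(l)\in\mathcal L_v$ with conditional probability at least $\zeta/(2B^2)$.

Give each $v$ a uniform label from $\mathcal L_v$ when this set is nonempty, and label all remaining vertices arbitrarily. The expected probability of satisfied edges is at least $\mathbb P(u\text{ bad})\,\zeta^2/(4NDB^4)$. It is also at most $\eta$, so

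$$
\mathbb P(u\text{ bad})\le\delta/B. \tag{6}
$$

**(b) All blocks see nearly the same vector.** Let $G=(G_k)_{k\in\mathcal K}$ have independent entries $G_{(l,\alpha,t)}\sim\mathcal N(0,C^\alpha)$. Define $Y_{u,i}$ from the expansion of $F_{u,i}$ by two substitutions:

- replace $\chi_{i,1}(\omega_k)$ by $G_{k,i}$;
- for each $(k,i,n)$ with $n\ge2$, replace $\chi_{i,n}(\omega_k)$ by a new independent standard normal variable.

With $Y_u=(Y_{u,i})_i$, we have

$$
\mathbb E[Y_u\mid G]=g_u(G). \tag{7}
$$

For each fixed $i$, the substituted variables are independent standard normals.

Suppose that $u$ is not bad. In each of $F_{u,i}(\omega)$, $Y_{u,i}$, $g_{u,i}(\Xi^j)$ and $g_{u,i}(G)$, the terms of degree above $D$ have total $L^2$ norm at most $(1-\delta)^DB\le\delta$.

Lemma B.1 applies to the remaining terms. For $g_u$, we first substitute $\Xi^j_k=R^\alpha z_k$. This preserves degrees, influences and sums of squared coefficients, because the rows of $R^\alpha$ are unit vectors. We obtain

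$$
\mathcal W_1\big(g_u(\Xi^j),g_u(G)\big)\le(1+2\sqrt N)\,\delta,\qquad 
\mathcal W_1\big(Y_{u,i},F_{u,i}(\omega)\big)\le3\delta. \tag{8}
$$

For bad $u$, both distances are at most $2\sqrt NB$. By (6), their averages over all $u$ are $O(\delta)$.

The law of $g_u(G)$ does not depend on $j$, so the blocks can now be added up. The first estimate in (8), followed by (7) and Jensen's inequality, gives

$$
\tilde Q(a,\tilde x)\le\mathbb E_u\mathbb E\,Q(a,g_u(G))+O(\delta)\le\mathbb E_u\mathbb E\,Q(a,Y_u)+O(\delta). \tag{9}
$$

**(c) Recovering the marginals.** Now let $\tilde X$, $u$, $\omega$ and the Gaussian family be random and independent. Put $Y=Y_u$, and let $\nu_i$ be the law of $F_{u,i}(\omega)$. The second estimate in (8), the bound (6) and the convexity of $\mathcal W_1$ give

$$
\mathcal W_1({\rm law}(Y_i),\nu_i)=O(\delta).
$$

By (2), $F_{u,i}(\omega)$ is the conditional expectation of $f_{v,i}((\omega')^e)$ given $(\tilde X,u,\omega)$. The variable $f_{v,i}((\omega')^e)$ is a coordinate of $\tilde X$ whose index is independent of $\tilde X$. Every coordinate that can be selected has law $\bar\mu_i$, so this variable does too. Therefore $\nu_i\le_{\rm cx}\bar\mu_i$.

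We change the marginals of $Y$ three times using Lemma 3.2. Part (i) takes them to $\nu_i$, part (ii) takes them to $\bar\mu_i$, and part (i) takes them to $\mu_i$. The first and third changes alter $\mathbb E\,Q(a,\cdot)$ by $O(\delta)$. The second does not decrease it. Hence

$$
\langle c_1,a\rangle+\mathbb E\,Q(a,Y)\le\phi(a)+O(\delta).
$$

Taking expectations in (9) proves $\tilde\phi(a)\le\phi(a)+O(\delta)$.

### B.6. Rational data

Only two kinds of numbers in (3) may be irrational. They are the probabilities of the values of $\Xi^j$, and the entries of the linear maps that resample a function and evaluate its multilinear part at those values. These form a finite list that does not depend on the formula.

Replace them by rationals within $\delta'\le1$, keeping the probabilities nonnegative. Then $\tilde Q$ changes by at most

$$
c\,\delta'\Big(1+\sum_i\mathbb E_v\sum_\omega|f_{v,i}(\omega)|\Big),
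$$

where $c$ is independent of the formula and of $a\in S_1$. Under any feasible coupling, the bracket has expectation at most $1+\sum_i|\Omega_i|^{|\mathcal K|}$. Choosing first $\delta$ and then $\delta'$ small enough proves the theorem. ∎

## Appendix C. Proofs of the results in Section 3.3

*Proof of Theorem 3.4.* (i) Lemma 3.1 gives $\phi(\hat a)\le U$. Also $\beta(U-\epsilon)\le\beta\psi_{\rm DRO}\le\phi_{\rm DRO}$, and $\beta(U-\epsilon)\ge\beta U-\epsilon$.

(ii) Let $\xi^j$ be feasible in (1). Replace it by $\xi^j/\vartheta$ with probability $\vartheta^2$, and by $0$ otherwise. This preserves its mean and covariance. Since all costs are nonnegative, it follows that $\psi_\vartheta\ge\vartheta^2\psi$.

Suppose that $\beta>\gamma/\vartheta^2$ can be certified. Choose an instance in the class with $\phi_{\rm DRO}<\beta\vartheta^2\psi_{\rm DRO}$, and apply Theorem 3.3. The resulting instances remain in the class.

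For an unsatisfiable formula, the algorithm returns $\phi^{\rm LB}\le\phi_{\rm DRO}+\epsilon$. For a satisfiable formula, it returns

$$
\phi^{\rm LB}\ge\beta(\vartheta^2\psi_{\rm DRO}-\epsilon)-\epsilon .
$$

For small fixed $\epsilon$, a rational threshold separates the two cases. This decides 3SAT in polynomial time. ∎

*Proof of Corollary 3.5.* Apply Theorem 3.3 to $Q(a,x)=\ell_\tau(x-a)$. Let $S_1$ be a rational interval containing $a^*$ and a $\tau$-quantile of $\mu$. With $p=1-\tau$ and $X\sim\mu$,

$$
\phi(a)=pa+\mathbb E(X-a)^+,\qquad\psi(a)=pa+\tfrac12\big(\sqrt{1+a^2}-a\big).
$$

The minimizers of $\phi$ are the $\tau$-quantiles. The unique minimizer of $\psi$ is $a^*$, and $\psi_{\rm DRO}=\sqrt{p(1-p)}$. Uniform approximation on the compact set $S_1$ proves (i).

For (ii), let $q_\mu$ be the quantile function of $\mu$. By Cauchy–Schwarz,

$$
0<\phi_{\rm DRO}=\int_\tau^1q_\mu(t)\,dt=o(\sqrt p)\qquad(p\downarrow0).
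$$

Take $\epsilon\le\phi_{\rm DRO}$, and put $a_1=\lceil3R\phi_{\rm DRO}/p\rceil=o(p^{-1/2})$. Let $\hat a$ be within a factor $R$ of optimal for the new instance.

If the formula is unsatisfiable, then $p\hat a\le\phi(\hat a)\le3R\phi_{\rm DRO}$, so $\hat a\le a_1$.

If it is satisfiable, then $\psi(\hat a)\le3R\sqrt p$. For small $p$ we have $a_1<a^*$, and every $a\le a_1$ satisfies

$$
\psi(a)\ge\psi(a_1)\ge\frac1{4(1+a_1)}>3R\sqrt p .
$$

Thus $\hat a>a_1$. Comparing $\hat a$ with $a_1$ decides 3SAT. ∎

## Appendix D. Proofs of the results in Section 4

Both $\phi_{\rm DRO}$ and $\psi_{\rm DRO}$ are continuous in the data $V_j,W_j,b_j$. We may therefore use real data to bound $\gamma$ from above. The instances used for that purpose have $S_1=\{0\}$.

### D.1. Proof of Theorem 4.1

*Sufficiency.* Fix an instance and a decision $a$. Stack the block data so that $Q(a,x)=h(m+Wx)$, where $h$ is the sum of the support functions. Let $\psi_0$ be the supremum in (1) with $m$ replaced by $0$. Subadditivity and Jensen's inequality give

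$$
\psi(a)\le\langle c_1,a\rangle+h(m)+\psi_0\le\phi(a)+\psi_0. \tag{10}
$$

Put

$$
M=\max_{x\in[-1,1]^N}\tfrac12\big(h(Wx)+h(-Wx)\big).
$$

By convexity, the maximum is attained at a sign vector $x^*$.

We first bound $\psi_0$ in terms of $M$. The truncation argument is classical in the theory of Grothendieck's inequality; see Pisier (1986, 2012) for that theory and Maurey's extension to cotype 2.

Let $C$ be optimal for $\psi_0$, and let $G\sim\mathcal N(0,C)$. The definition of $\kappa$ gives $\psi_0\le\kappa\,\mathbb E\,h(WG)$. Write $G=G'+G''$, where $G'$ is obtained by clipping each coordinate to $[-t,t]$.

The vector $G'$ is symmetric, so $\mathbb E\,h(WG')\le tM$. The vector $G''$ is centered, and

$$
\mathbb E(G_i'')^2=\sqrt{2/\pi}\int_0^\infty y^2e^{-(t+y)^2/2}\,dy\le e^{-t^2/2}.
$$

Lemma 3.1(ii) and homogeneity give $\mathbb E\,h(WG'')\le e^{-t^2/4}\psi_0$. With $t=2\sqrt{\ln(2\kappa)}$ we obtain $\psi_0\le\kappa tM+\psi_0/2$, that is,

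$$
\psi_0\le4\kappa\sqrt{\ln(2\kappa)}\,M. \tag{11}
$$

Next we bound $M$ in terms of $\phi(a)$. Let $\varepsilon$ be a fair sign and let $X\sim\mu\in\mathcal M$. For all $z\in\mathbb R$,

$$
\mathbb E|z+X|\ge\max\{|z|,m_1-|z|\}\ge\max\{|z|,m_1/2\}=\mathbb E|z+\varepsilon m_1/2| .
$$

Hence $\varepsilon m_1/2\le_{\rm cx}X$. Put $y=(m_1/2)Wx^*$. Lemma 3.2(ii), applied to $\varepsilon(m_1/2)x^*$, gives

$$
\phi(a)\ge\tfrac12\big(h(m+y)+h(m-y)\big).
$$

On the other hand, $2h(\pm y)\le h(m\pm y)+s\,h(m\mp y)$. Adding these two inequalities yields

$$
m_1M=h(y)+h(-y)\le(1+s)\,\phi(a).
$$

Together with (10) and (11), this proves the stated bound.

*Necessity of $m_1>0$ and $s<\infty$.* Choose $S\in\mathcal S$ and a direction $d$ with $h_S(d)+h_S(-d)=1$. Then $h_S(td)=\ell_\tau(t)$ with $\tau=h_S(d)$. The class therefore contains the one-block instance $Q=\ell_\tau(x-z)$ for each $z$. Taking $z=0$ gives $\gamma\le m_1$.

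If $s=\infty$, then $\tau$ can be taken arbitrarily close to 1. For $X\sim\mu\in\mathcal M$ and $z>0$, it follows that

$$
\gamma\le\frac{\mathbb E(X-z)^+}{\frac12(\sqrt{1+z^2}-z)}\le4(1+z)\,\mathbb E(X-z)^+ .
$$

The right-hand side tends to 0 as $z\to\infty$, because $X$ has finite variance.

*Necessity of $\kappa<\infty$.* Let $0<\kappa'<\kappa$. Choose $S$ and $\xi$ with $\mathbb E\,h_S(\xi)>\kappa'\,\mathbb E\,h_S(G_\xi)$. Let $\xi_1,\dots,\xi_N$ be independent copies of $\varepsilon\xi$, where $\varepsilon$ is an independent fair sign. Consider the instance with all marginals equal to some $\mu\in\mathcal M$ and

$$
Q(x)=\mathbb E\,h_S\Big(N^{-1/2}\sum_{i=1}^Nx_i\xi_i\Big).
$$

This is a finite sum of blocks. It is sublinear and invariant under sign changes of the coordinates, so $Q\le Q(\mathbf 1)$ on $[-1,1]^N$. By the central limit theorem, $Q(\mathbf 1)\to\mathbb E\,h_S(G_\xi)$ as $N\to\infty$.

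The uniform law on the vectors $\pm\sqrt Ne_i$ is feasible in (1). Hence

$$
\psi_{\rm DRO}\ge\mathbb E\,h_S(\varepsilon\xi)\ge\tfrac12\mathbb E\,h_S(\xi)>0 .
$$

Split any coupling as $X=X'+X''$, with $X'_i=X_i\mathbf 1_{|X_i|\le t}$. Put $\Delta(t)^2=\int_{|x|>t}x^2\,\mu(dx)$. Then $Q(X')\le t\,Q(\mathbf 1)$. Lemma 3.1(ii) gives

$$
\mathbb E\,Q(X'')=\mathbb E\,Q(\varepsilon X'')\le\Delta(t)\,\psi_{\rm DRO}.
$$

Letting $N\to\infty$, we obtain $\gamma\le2t/\kappa'+\Delta(t)$.

If $\kappa=\infty$, let $\kappa'\to\infty$ and then $t\to\infty$ to get $\gamma=0$. If $\mu$ is supported in $[-B,B]$, take $t=B$ and let $\kappa'\uparrow\kappa$ to get $\gamma\le2B/\kappa$.

Finally, when $\gamma=0$, Theorem 3.4(ii) with UG(1/2) excludes every positive ratio. ∎

### D.2. Proof of Theorem 4.2

The instances $Q=\ell_\tau(m+x)$ give $\gamma\le r$. We prove the lower bound in two steps.

*A common marginal.* Let $H$ be the greatest convex minorant of

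$$
m\mapsto\inf_{\mu\in\mathcal M}\ \min_\pm\int|m\pm x|\,\mu(dx).
$$

Then $H$ is even and $|m|\le H(m)\le\sqrt{1+m^2}$. Hence $H(m)=\mathbb E|m+Z|$ for a symmetric $Z$ with law $H''/2$, and ${\rm law}(Z)\le_{\rm cx}\mu$ for all $\mu\in\mathcal M$. These are standard facts about the convex order (Müller and Stoyan 2002, Section 1.5).

By the definition of $r$ and the symmetry of $\mathcal T$, the convex function

$$
m\mapsto2r\,{\rm Sc}_\tau(m,1)-(2\tau-1)m
$$

is a minorant of the function above for each $\tau\in\mathcal T$. It is therefore at most $H$. By homogeneity and continuity,

$$
\mathbb E\,\ell_\tau(m+tZ)\ge r\,{\rm Sc}_\tau(m,t)\qquad(m\in\mathbb R,\ t\ge0). \tag{12}
$$

*One coupling for all blocks.* Fix $a$, and write $Q_j(a,x)=\ell_{\tau_j}(z_j+\langle w_j,x\rangle)$. Let $C$ be optimal in (1). Write $C_{ii'}=\langle u_i,u_{i'}\rangle$ with unit vectors $u_i$, and write $\sum_iw_{ji}u_i=t_jv_j$ with $t_j\ge0$ and $|v_j|=1$. Scarf's bound gives

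$$
\psi(a)\le\langle c_1,a\rangle+\sum_j{\rm Sc}_{\tau_j}(z_j,t_j).
$$

Grothendieck's inequality, in its dual form, provides random signs $\varepsilon_i,\varepsilon'_j$ with $\mathbb E\,\varepsilon_i\varepsilon'_j=\langle u_i,v_j\rangle/K_G$ (Pisier 2012). Take $Z$ independent of these signs and put $X_i=Z\varepsilon_i$. Each $X_i$ is distributed as $Z$.

Since $Z$ is symmetric, $Z_j=Z\varepsilon'_j$ is also distributed as $Z$ and is independent of all the signs. Therefore

$$
\mathbb E\big[\langle w_j,X\rangle\mid Z_j\big]=Z_j\sum_iw_{ji}\,\mathbb E\,\varepsilon_i\varepsilon'_j=t_jZ_j/K_G .
$$

Lemma 3.2(ii), Jensen's inequality and (12) give

$$
\phi(a)\ge\langle c_1,a\rangle+r\sum_j{\rm Sc}_{\tau_j}(z_j,t_j/K_G).
$$

The function ${\rm Sc}_\tau(z,t)$ is nonnegative and concave in $t^2$. Hence ${\rm Sc}_\tau(z,t/K_G)\ge{\rm Sc}_\tau(z,t)/K_G^2$. Since $r\le1$ and $\langle c_1,a\rangle\ge0$, we conclude that $\phi(a)\ge r\,\psi(a)/K_G^2$.

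If $\mathcal M$ consists of one normal variance mixture, take instead $X=RG$ with $G\sim\mathcal N(0,C)$ independent of $R$. This vector has the prescribed marginals, and $\langle w_j,X\rangle$ is distributed as $t_jX_1$. The definition of $r$ then gives $\phi(a)\ge r\,\psi(a)$. ∎
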